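# Exact Minimax Risk and the Price of Unknown Distances in Multi-Source Transfer Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study transfer learning in fixed-design regression, with the loss measured in the Fisher metric of the target. For one source at a known distance, Zhang, Blanchet, Ghosh and Squillante (2022) determined the minimax risk up to a constant factor by diagonalizing the two Gram matrices together. Several sources admit no such diagonalization, and their distances are rarely known. For $M$ sources with arbitrary designs in dimension $d$, we show that a semidefinite program gives the minimax risk up to an *additive* error of order $M\log d$, in units where target-only least squares has risk $d$. A single estimator that is told none of the distances attains the minimax risk for all of them at once, with leading constant one and a remainder of the same order. For $3\le M\le d^{0.99}$, no estimator has a remainder of smaller order. The upper bounds extend to arbitrary quadratic relations among the tasks. For logistic regression with one source, we find the best bound that the generalized eigenvalues can give, and it can exceed the Gaussian value by a factor of order $d$.

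## 1 INTRODUCTION

An analyst with a small target sample often has access to several related datasets. A retailer entering a new market, for instance, has records from older markets, and each of them has seen its own range of prices and products. Each source is therefore precise in some directions of the parameter space and silent in others. Each also differs from the target by an unknown amount. A theory of transfer learning should say how much such sources are jointly worth, and how much of that worth survives when the differences are unknown.

Zhang et al. (2022) proposed a geometric formulation, in which both the loss and the source–target distance are measured in the Fisher–Rao metric of the target. For one Gaussian source at a known distance, they bounded the minimax risk within a factor $16\sqrt e$ by a formula in the generalized eigenvalues of the two Gram matrices. For several sources, and for generalized linear models (GLMs), their bounds are separated by ratios of extreme eigenvalues, which can be arbitrarily large. They left open both the choice of the distance from data and a tight analysis of GLMs. Our contributions are as follows.

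(*i*) For arbitrary designs and any $M$ quadratic constraints relating the tasks, the minimax risk $R$ and the value $\Phi$ of a semidefinite program satisfy $\Phi-M(5+2\log_+(\Phi/M))\le R\le\Phi$.

(*ii*) With $M$ sources at unknown distances, one estimator has worst-case risk at most $R+CM\log(2d)$ for every vector of distances. Here $C$ is a universal constant, free of eigenvalues and sample sizes. The risk of this estimator never exceeds that of target-only least squares by more than $1/d$.

(*iii*) The remainder $M\log d$ is necessary from three sources on. It is thus the threshold that $R$ must pass for ignorance of the distances to be asymptotically free for all designs.

(*iv*) For logistic regression with one source, we determine up to constants the largest minimax risk compatible with a given generalized spectrum.

Pinsker (1980) proved that linear estimators are asymptotically minimax over an ellipsoid. The program $\Phi$ and its linear estimator are due to Juditsky and Nemirovski (2018a,b), who treat intersections of $M$ ellipsoids and prove optimality up to a logarithmic factor. Lei et al. (2021) study linear minimax estimators under distribution shift, and obtain the factor $1.25$ under a commutation or rank-one assumption. In contrast, our bound is additive and needs no such assumption. It gives the exact leading constant whenever $R\gg M$.

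Chakraborty and Maity (2026) study the cost of adapting to unknown source biases and show that it cannot always be avoided. Duan and Wang (2023) and Kim (2026) give adaptive rate bounds for multi-task estimators. Jing et al. (2026) and Wang and Lin (2026) construct shrinkage estimators that guard against negative transfer. To our knowledge, none of these results compares an adaptive estimator with the exact minimax risk under arbitrary designs. Tuning quadratic penalties, as in Chen et al. (2015) or Bellec and Yang (2020), is not enough for this purpose. We show that with two sources the best such penalties can lose a factor of order $d^{1/3}$.

Two arguments take the place of simultaneous diagonalization. The first rounds a Gaussian prior that satisfies the constraints on average to a prior that satisfies them surely. It uses a random walk that moves orthogonally to the gradients of the constraints. Walks of this kind appear in discrepancy theory (Lovett and Meka, 2015) and in spin glasses (Subag, 2021), and our entropy estimate is a discrete form of one in Eldan et al. (2020). The second argument replaces the matrix pencil by a pencil with $M$ parameters. Its log-determinant is submodular, and this reduces all possible distances to $d^{O(M)}$ representatives, however ill-conditioned the designs are. The corresponding estimators are then combined by the aggregation method of Dai et al. (2014) and Bellec (2018).

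Section 2 treats known distances, Section 3 unknown distances, and Section 4 logistic regression. Complete proofs are in the supplement.

## 2 LINEAR REGRESSION MODELS

We set up the model and prove the minimax bounds in Section 2.1, and compare them with common procedures in Section 2.2. Throughout, $c$ and $C$ are positive universal constants, $\log_+=\max(\log,0)$, and $\|\cdot\|$ is the Euclidean or operator norm.

### 2.1 Mathematical Framework

Task $0$ is the target and tasks $1,\dots,K$ are the sources. We observe
$$Y_k=X_k\theta_k+\sigma_k\xi_k,\qquad \theta_k\in\mathbb R^d,\quad k=0,\dots,K,$$
where the designs are fixed and the $\xi_k$ are independent standard Gaussian vectors.

**Assumption 2.1.** The matrix $X_0^\top X_0$ is positive-definite, and the $\sigma_k$ are known.

The source designs are unrestricted and may be singular. The loss is $\ell(\hat\theta,\theta_0)=\sigma_0^{-2}\|X_0(\hat\theta-\theta_0)\|^2$, so target-only least squares has risk $d$.

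Write $\theta=(\theta_0,\dots,\theta_K)\in\mathbb R^p$, where $p=(K+1)d$. Given matrices $C_1,\dots,C_M$ and radii $U\in(0,\infty]^M$, define
$$\Theta(U)=\{\theta:\|C_m\theta\|\le U_m\ \ \forall m\},\qquad R(U)=\inf_{\hat\theta}\sup_{\theta\in\Theta(U)}\mathbb E\,\ell(\hat\theta,\theta_0).$$
The infimum is over all estimators. Our main example is the *Fisher–Rao model* of Zhang et al. (2022), where $K=M$ and $\|C_m\theta\|^2=\ell(\theta_m,\theta_0)$. The general form also allows a different metric for each source, distances between sources, and bounds on $\theta_0$ itself.

By sufficiency and a linear change of coordinates, we may assume that $X_0=I_d$ and that every $\sigma_k$ equals one. The loss is then Euclidean, and the stacked data are
$$Y=A\theta+\xi,\qquad A=\operatorname{diag}(I_d,X_1,\dots,X_K).$$
Let $T$ select the first $d$ coordinates of $Y$, so that $TA\theta=\theta_0$.

Under the prior $\mathcal N(0,S)$, the Bayes estimator is $H_SY$ and the Bayes risk is $b(S)$, where
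$$H_S=T-T(I+ASA^\top)^{-1},\qquad b(S)=d-\operatorname{tr}\big[T(I+ASA^\top)^{-1}T^\top\big].$$
Let $\mathcal S(U)$ be the set of $S\succeq0$ with $\operatorname{tr}(C_mSC_m^\top)\le U_m^2$ for all $m$, and put
$$\Phi(U)=\sup_{S\in\mathcal S(U)}b(S).\tag{1}$$
This is a semidefinite program with value in $[0,d]$.

#### 2.1.1 Derivation of the Upper Bound

The first statement is the bound of Juditsky and Nemirovski (2018a) in our notation, with two norm estimates that we need later.

**Theorem 2.1.** *There is a matrix $H_U$ with $\|H_U\|\le1$ and $\|T-H_U\|\le1$ such that $H_UY$ has risk at most $\Phi(U)$ on $\Theta(U)$. In particular, $R(U)\le\Phi(U)$.*

#### 2.1.2 Derivation of the Lower Bound

The priors in (1) are not supported on $\Theta(U)$. The classical remedy is to shrink and truncate them, which gives up a term of order $\sqrt\Phi$ even for a ball. Our first main result loses much less.

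**Theorem 2.2.** *For all designs, constraints and radii, with $\Phi=\Phi(U)$,*
$$R(U)\ \ge\ \Phi-M\Big(5+2\log_+\frac{\Phi}{M}\Big)\tag{2}$$
*and*
$$R(U)\ \ge\ \frac{\Phi}{160+32\log_+(M/\Phi)}.\tag{3}$$

*Sketch of Proof*: Generate the Gaussian prior by a random walk, and remove from each step its components along the $M$ constraint gradients. Each constraint then accumulates at most its Gaussian mean, with negligible fluctuation. A direction contributes at most one unit of risk, because the target sample observes it with unit noise, so the removal costs at most $M$. Smoothing the endpoint keeps its relative entropy of order $M\log(\Phi/M)$, and this entropy limits what a nonlinear estimator can gain. $\square$

**Remark 2.1.** In the Fisher–Rao model with one source, $\Phi$ equals the upper bound of Zhang et al. (2022, Theorem 2.1), in our units. Indeed, their estimator has at most that risk under every prior in (1), and their least favorable allocation defines Gaussian priors whose Bayes risks approach it. Their upper bound is therefore within $5+2\log d$ of the minimax risk.

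**Remark 2.2.** The dependence on $M$ cannot be removed. For all integers $r,k\ge1$ there is a Fisher–Rao model with $d=rk$ and $M=r5^k$ in which $\Phi\ge rk/2$ and $R\le17r$. Thus (3) has the optimal order, and the remainder in (2) is optimal up to its logarithm.

### 2.2 Comparison with Basic Approaches

A standard procedure in the Fisher–Rao model estimates $\theta_0$ by minimizing
$$\sum_{k=0}^M\|Y_k-X_k\theta_k\|^2+\sum_{m=1}^M\tau_m\|\theta_m-\theta_0\|^2,\qquad\tau\in[0,\infty]^M.\tag{4}$$
This family includes target-only least squares and pooling with any subset of the sources.

**Proposition 2.1.** *For $d=2n\ge4$, there are two source designs such that $R(U)\le8$ at $U=(1,1)$, while for every fixed $\tau$ the estimator (4) has worst-case risk at least $n^{1/3}/32$ on $\Theta(U)$.*

Hence an adaptive procedure has to compete with the estimators $H_UY$ themselves, which have no closed form.

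## 3 UNKNOWN DISTANCES

We now keep the designs and the matrices $C_m$, but withhold $U$ from the estimator.

### 3.1 Derivation of the Upper Bound

A grid over $U$ would need a size that depends on the conditioning of the designs, since nearly parallel sources can amplify an arbitrarily small shift. We choose the candidate radii from the pencil
$$G(s)=A^\top A+\sum_{m=1}^Me^{s_m}C_m^\top C_m,\qquad e^{s_m}=U_m^{-2}.\tag{5}$$
In the Fisher–Rao model with one source and generalized eigenvalues $\lambda_i$, we have $\det G(s)=\prod_i\big(\lambda_i+e^{s}(1+\lambda_i)\big)$. For several sources the determinant need not factor, but it still governs how the risk varies with $U$.

**Proposition 3.1.** *There is a set $\mathcal U\subset(0,\infty]^M$ with $\log|\mathcal U|\le CM\log(2Mp)$ and the following property. For each $U\in(0,\infty)^M$, some $\bar U\in\mathcal U$ satisfies $\bar U\ge U$ coordinatewise and $\Phi(\bar U)\le\Phi(U)+1$.*

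*Sketch of Proof*: Cover $\mathbb R^M$ by cells on which one monomial dominates a high power of $\det G$. On a cell, $\log\det G$ is almost affine, and this forces $\Phi$ to be almost constant. By submodularity, the same remains true at the coordinatewise largest radii of the cell. $\square$

Fix $\varepsilon\in(0,1]$. Let $H_0=T$, and let $H_1,\dots,H_N$ list the matrices $H_{\bar U}$ for $\bar U\in\mathcal U$. Put $\pi_0=e^{-\varepsilon/40}$ and $\pi_j=(1-\pi_0)/N$ for $j\ge1$. Write $f_j=H_jY$ and $f_w=\sum_jw_jf_j$. Our estimator is $\hat\theta=f_{\hat w}$, where $\hat w$ minimizes, over probability vectors,
$$Q(w)=\|f_w-Y_0\|^2+\sum_{j=0}^Nw_j\Big[2\operatorname{tr}(H_jT^\top)+\tfrac12\|f_j-f_w\|^2+40\log\tfrac1{\pi_j}\Big].\tag{6}$$

**Theorem 3.1.** *The estimator $\hat\theta$ has risk at most $d+\varepsilon$ at every $\theta\in\mathbb R^p$. For all $U\in(0,\infty)^M$,*
$$\sup_{\theta\in\Theta(U)}\mathbb E\,\ell(\hat\theta,\theta_0)\ \le\ R(U)+CM\log(2Mp)+40\log(1/\varepsilon).$$
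*In the Fisher–Rao model with $\varepsilon=1/d$, the left side is at most $R(U)+C\min\{d,\,M\log(2d)\}$.*

### 3.2 Derivation of the Lower Bound

**Theorem 3.2.** *Let $M\ge3$ and $q=\lfloor(M-1)/2\rfloor$, and suppose that $n=\lfloor d/(6q)\rfloor\ge4$. For each integer $0\le r\le d/2$, there are a Fisher–Rao model and a finite set $\mathcal V$ of radius vectors such that $r\le R(U)\le r+q+1$ for all $U\in\mathcal V$, while every estimator satisfies*
$$\max_{U\in\mathcal V}\ \sup_{\theta\in\Theta(U)}\mathbb E\,\ell(\hat\theta,\theta_0)\ \ge\ r+\frac q6\log\frac n4 .$$

*Sketch of Proof*: One accurate source links two others to the same $n$ coordinates. At suitable radii, the first of the two determines the coordinates before an index $j$, and the second determines those after it. Knowing the radii leaves one coordinate to estimate. Without them, one must locate a spike among $n$ coordinates from the target data alone. $\square$

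Define the price of unknown distances in the Fisher–Rao model as
$$\Delta(M,d)=\sup_{\text{designs}}\ \inf_{\hat\theta}\ \sup_{U\in(0,\infty)^M}\Big\{\sup_{\theta\in\Theta(U)}\mathbb E\,\ell(\hat\theta,\theta_0)-R(U)\Big\}.$$
Theorems 3.1 and 3.2 determine its order.

**Corollary 3.1.** *For $\gamma\in(0,1)$, $d\ge d_0(\gamma)$ and $3\le M\le d^{1-\gamma}$,*
$$c\gamma\,M\log d\ \le\ \Delta(M,d)\ \le\ CM\log d .$$

The ratio of the adaptive risk to the minimax risk thus tends to one, uniformly over designs, whenever $R/(M\log d)\to\infty$. Varying $r$ in Theorem 3.2 shows that this can fail when $R=O(M\log d)$.

**Remark 3.1.** The corollary concerns the worst designs, and those in Theorem 3.2 are severely ill-conditioned. We do not determine the order of $\Delta$ for $M\le2$ or for $M=d^{1-o(1)}$. The number of candidates in (6) is polynomial in $d$ for fixed $M$, but exponential in $M$.

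## 4 GENERALIZED LINEAR MODEL

One might expect the Gaussian formula to persist, up to constants, in GLMs with bounded curvature. This already fails for one source.

Let both tasks be logistic regressions, with designs $X_0$ and $X_1$ of full column rank. The parameter set is given by $\|X_0\theta_0\|_\infty\le1$, $\|X_1\theta_1\|_\infty\le1$ and $\|X_0(\theta_1-\theta_0)\|\le U$. The loss is $\|X_0(\hat\theta-\theta_0)\|^2$.

Fix $0<\lambda_1\le\dots\le\lambda_d$, in increasing order, and put $\lambda_{d+1}=\infty$. Let $R^+(\lambda,U)$ be the supremum of the minimax risk over all designs whose pencil $(X_1^\top X_1,X_0^\top X_0)$ has these eigenvalues. By definition, this is the best upper bound that depends only on the spectrum and $U$.

**Theorem 4.1.** *For all $\lambda$ and $U\ge0$, up to universal constants,*
$$R^+(\lambda,U)\ \asymp\ \min\{d,\ U^2+W(\lambda)\},\qquad W(\lambda)=\min_{0\le k\le d}\Big(k+\frac d{\lambda_{k+1}}\Big).$$

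*Sketch of Proof*: For the upper bound, fit the $k$ weakest directions on the target and take the rest from the source. For the lower bound, use priors that preserve the mean of each source response while shifting the mean of its logit. $\square$

The mechanism is the incidental parameter problem of Neyman and Scott (1948), and the priors are a simple case of moment matching (Lepski et al., 1999).

The GLM upper bound of Zhang et al. (2022) has the form obtained by allowing only $k\in\{0,d\}$. Its dependence on the smallest eigenvalue is therefore partly unavoidable. At $U=0$ the Gaussian risk is $\sum_i(1+\lambda_i)^{-1}$. If $\lambda_1=d$ and the other eigenvalues equal $d^3$, this sum is at most $2/d$, whereas $R^+\ge c$.

---

# Supplementary Material

Besides the Fano, Assouad and Pinsker inequalities (Tsybakov, 2009, Chapter 2), we use two published results.

- *The entropy inequality.* For probability measures $P,P'$ and $P$-integrable $f$, we have $\mathbb E_Pf\le\mathrm{KL}(P\|P')+\log\mathbb E_{P'}e^f$.
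- *The Gaussian correlation inequality* (Royen, 2014). If $\mu$ is a centered Gaussian measure and $B_1,\dots,B_M$ are closed, convex and symmetric about the origin, then $\mu(\bigcap_m B_m)\ge\prod_m\mu(B_m)$.

We write $\gamma_p$ for the standard Gaussian law on $\mathbb R^p$.

## A Proofs and Related Results

### A.1 Proof of Theorem 2.1

If $\theta$ has second moment matrix $S$, the risk of $HY$ is
$$\rho(H,S)=\|H\|_F^2+\operatorname{tr}\big[(T-H)ASA^\top(T-H)^\top\big].$$
Completing the square gives
$$\rho(H,S)\ge b(S)+\|H-H_S\|_F^2,\qquad\rho(H_S,S)=b(S).\tag{7}$$
Thus $b$ is a minimum of affine functions, and $b(0)=0$. It follows that
$$b(tS)\ge t\,b(S)\qquad(0\le t\le1).\tag{8}$$

Every $H_S$ lies in the compact ball $\|H\|_F^2\le d$. The function $\rho$ is continuous, convex in $H$ and affine in $S$. Sion's (1958) theorem therefore gives a matrix $H_U$ with
$$\sup_{S\in\mathcal S(U)}\rho(H_U,S)=\Phi(U).\tag{9}$$
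Taking $S=\theta\theta^\top$ proves the risk bound.

By (7) and (9), $\|H_U-H_S\|_F^2\le\Phi(U)-b(S)$ on $\mathcal S(U)$. So $H_U$ is a limit of matrices $H_S$, each of which satisfies $\|H_S\|\le1$ and $\|T-H_S\|\le1$. $\square$

### A.2 Proof of Theorem 2.2

We first round the Gaussian law.

**Lemma A.1.** *Let $0<\eta<1$, and let $Q_1,\dots,Q_M\succeq0$ be $p\times p$ matrices with $\operatorname{tr}Q_m\le(1-\eta)^2$. There is a law $\pi$ supported on $\{z:z^\top Q_mz\le1\ \forall m\}$ such that*
$$\mathrm{KL}(\pi\|\gamma_p)\le M\log\frac8{3\eta},$$
*and, for every matrix $L$ with $\|L\|\le1$,*
$$\mathbb E_\pi\|Lz\|^2\ge(1-\eta^2/4)\|L\|_F^2-M .$$

*Proof.* **Construction.** For a large integer $n$, let $n_0=\lfloor(1-\eta^2/4)n\rfloor$ and $\epsilon_n=1-n_0/n$. Draw independent vectors $g_1,\dots,g_n\sim\mathcal N(0,I/n)$. Set $Z_0=0$ and
$$Z_j=Z_{j-1}+P_jg_j\qquad(j\le n_0),$$
where $P_j$ projects onto the orthogonal complement of $Q_1Z_{j-1},\dots,Q_MZ_{j-1}$.

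Put $\bar g=\sum_{j>n_0}g_j$, and condition on the event
$$B=\{\bar g^\top Q_m\bar g\le4\epsilon_n\ \ \forall m\}.$$
Markov's inequality and the Gaussian correlation inequality give $\mathbb P(B)\ge(3/4)^M$. After conditioning, $(g_j)_{j>n_0}$ is still symmetric and independent of $(g_j)_{j\le n_0}$. Let $\pi_n$ be the law of $z=Z_{n_0}+\bar g$.

**Constraints.** The choice of $P_j$ cancels all cross terms, so
$$Z_{n_0}^\top Q_mZ_{n_0}=\sum_{j\le n_0}g_j^\top P_jQ_mP_jg_j.$$
Given the past, each summand has mean at most $\operatorname{tr}Q_m/n$ and variance at most $2/n^2$. Hence
$$\|Q_m^{1/2}z\|\le(1-\eta)+o_P(1)+2\sqrt{\epsilon_n}=1+o_P(1).$$

**Second moments.** The projection $I-P_j$ has rank at most $M$, so $\|LP_j\|_F^2\ge\|L\|_F^2-M$. The increments of $Z$ and the vector $\bar g$ are orthogonal in $L^2$. Therefore
$$\mathbb E\|Lz\|^2\ge(1-\epsilon_n)\|L\|_F^2-M.$$

**Entropy.** For $i\le n_0$, let $r_i=(I-P_i)g_i$. These are martingale differences with $\mathbb E\|r_i\|^2\le M/n$. We spread each of them evenly over the later steps:
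$$v_j=-\sum_{i\le\min(j-1,\,n_0)}\frac{r_i}{n-i},\qquad w_j=g_j+v_j\qquad(j\le n).$$
Then $\sum_jw_j=z$.

Since $v_j$ depends only on earlier steps, the map $g\mapsto w$ is a bijection that preserves Lebesgue measure. The relative entropy of the law of $w$ with respect to $\mathcal N(0,I/n)^{\otimes n}$ is therefore
$$\log\frac1{\mathbb P(B)}+\sum_j\mathbb E\Big[n\langle g_j,v_j\rangle+\frac n2\|v_j\|^2\Big].$$
Each $g_j$ is centered and independent of $v_j$, so the inner products have mean zero. By orthogonality of the $r_i$,
$$\frac n2\sum_j\mathbb E\|v_j\|^2=\frac n2\sum_{i\le n_0}\frac{\mathbb E\|r_i\|^2}{n-i}\le\frac M2\sum_{i\le n_0}\frac1{n-i}\ \longrightarrow\ M\log\frac2\eta .$$
Under the reference measure, $\sum_jw_j$ has law $\gamma_p$. Data processing gives $\limsup_n\mathrm{KL}(\pi_n\|\gamma_p)\le M\log(8/(3\eta))$.

**Limit.** The fourth moments of $\pi_n$ are bounded in $n$. Indeed, each coordinate of $Z_{n_0}$ is sub-Gaussian with parameter one, and $\mathbb P(B)\ge(3/4)^M$. Take a weakly convergent subsequence, with limit $\pi$. The support and moment bounds pass to the limit, and relative entropy is weakly lower semicontinuous. $\square$

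Next, fix $S'\succeq0$ and write $\theta=S'^{1/2}z$. With $H=H_{S'}$ and $L=(T-H)AS'^{1/2}$, the error of the linear estimator is
$$e=HY-\theta_0=H\xi-Lz.$$
If $z\sim\gamma_p$, then $e$ is centered Gaussian and independent of $Y$, with covariance
$$V=HH^\top+LL^\top=I-T(I+AS'A^\top)^{-1}T^\top\preceq I.$$
In particular, $\|L\|\le1$ and $\|H\|_F^2+\|L\|_F^2=b(S')$.

**Lemma A.2.** *Under any prior $z\sim\pi$ with finite second moments, the Bayes risk is at least $\mathbb E_\pi\|e\|^2-2\,\mathrm{KL}(\pi\|\gamma_p)$.*

*Proof.* Let $v(Y)=\mathbb E_\pi[e\mid Y]$. The Bayes risk equals $\mathbb E_\pi\|e\|^2-\mathbb E_\pi\|v\|^2$.

Put $f=\langle v(Y),e\rangle-\|v(Y)\|^2/2$. Under the Gaussian prior, conditioning on $Y$ and using $V\preceq I$ gives $\mathbb E\exp(f)\le1$. The entropy inequality for the law of $(z,\xi)$ now yields
$$\tfrac12\mathbb E_\pi\|v\|^2=\mathbb E_\pi f\le\mathrm{KL}(\pi\|\gamma_p).\qquad\square$$

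To prove the theorem, fix $S\in\mathcal S(U)$ and let $b=b(S)>0$. By continuity, it suffices to prove (2) and (3) with $b$ in place of $\Phi$. In both cases $S'$ will be a multiple of $S$, and
$$Q_m=U_m^{-2}S'^{1/2}C_m^\top C_mS'^{1/2}.$$
Then $\theta\in\Theta(U)$ exactly when $z^\top Q_mz\le1$ for all $m$.

*Proof of (2).* The claim is trivial for $b\le M$. Otherwise take $\eta=M/b$ and $S'=(1-\eta)^2S$. Lemmas A.1 and A.2 and inequality (8) give
$$R(U)\ge(1-\eta^2/4)(1-\eta)^2b-M-2M\log\frac8{3\eta}.$$
The first term is at least $(1-2\eta)b=b-2M$. Since $3+2\log(8/3)<5$, inequality (2) follows.

*Proof of (3).* Take $t=40+8\log_+(M/b)$ and $S'=S/t$, so that $\operatorname{tr}(tQ_m)\le1$. Then
$$\gamma_p(z^\top Q_mz>1)\le e^{-t/4}\det(I-tQ_m/2)^{-1/2}\le\sqrt2\,e^{-t/4}.$$
Let $\pi$ be $\gamma_p$ conditioned on all $M$ constraints. By the Gaussian correlation inequality, $\kappa:=\mathrm{KL}(\pi\|\gamma_p)\le2Me^{-t/4}$.

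Under the Gaussian prior,
$$\mathbb E\exp(-\|e\|^2/2)=\det(I+V)^{-1/2}\le\exp(-b(S')/4).$$
The entropy inequality gives $\mathbb E_\pi\|e\|^2\ge b(S')/2-2\kappa$. By Lemma A.2 and (8),
$$R(U)\ge\frac b{2t}-8Me^{-t/4}.$$
Finally, $32te^{-t/4}\le96e^{-t/8}\le b/M$, so the right side is at least $b/(4t)$. $\square$

### A.3 Proof of Remark 2.2

Split $\mathbb R^d$ into $r$ blocks of dimension $k$. In each block, take a list of $5^k$ unit vectors that form a $\frac12$-net of the sphere. For each listed vector $v$, create a source with design $\Lambda v^\top$ and radius one.

Estimate each block by minimizing the largest absolute residual of its sources. As $\Lambda\to\infty$, the error $h$ in a block satisfies $|\langle v,h\rangle|\le2+o(1)$ on the net, with the $o(1)$ term vanishing in $L^2$. Hence $\|h\|\le4+o(1)$, and $R\le17r$ for large $\Lambda$.

For the other bound, give source $v$ the parameter $\theta_0+vv^\top g$, where $g\sim\mathcal N(0,I_d)$ and $\theta_0\sim\mathcal N(0,aI_d)$ are independent. This prior is admissible in (1). The source data depend only on $\theta_0+g$, so letting $a\to\infty$ gives $\Phi\ge d/2$. $\square$

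### A.4 Proof of Proposition 2.1

Use coordinates $(t_i,a_i)_{i\le n}$ and put $\Lambda^2=100n$. Source 1 measures the functionals $\Lambda a_i$, and source 2 measures $\Lambda(c_ia_i-s_it_i)$. Here $c_i,s_i>0$ and $c_i^2+s_i^2=1$, with $s_1^2=n^{-1/3}/2$ and $s_i^2=1/2$ for $i\ge2$.

Estimate $t_1$ from the target, and solve the source equations for the other coordinates. The risk is at most $1+1+(1+\sqrt2)^2+4n/\Lambda^2<8$.

Write $X_m=\Lambda V_m$, so that $V_m$ has orthonormal rows. Eliminating $\theta_m$ from (4) leaves the term $\kappa_m\|Y_m/\Lambda-V_m\theta_0\|^2$, where $\kappa_m=(\tau_m^{-1}+\Lambda^{-2})^{-1}$. The estimation error is therefore
$$J^{-1}\Big(\xi_0+\sum_m\kappa_mV_m^\top\big[V_m(\theta_m-\theta_0)+\xi_m/\Lambda\big]\Big),\qquad J=I+\sum_m\kappa_mV_m^\top V_m.$$

Put $\kappa=\kappa_1\kappa_2/(1+\kappa_1+\kappa_2)$. The $i$th $2\times2$ block of $J$ has determinant $(1+\kappa_1+\kappa_2)(1+\kappa s_i^2)$. Hence
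$$(J^{-1})_{t_it_i}\ge\frac{c_i^2}{1+\kappa s_i^2},\qquad\kappa_1(J^{-1})_{t_ia_i}=\frac{\kappa s_ic_i}{1+\kappa s_i^2}.$$
Let $\theta_2=\theta_0$, and let $\theta_1-\theta_0$ be the unit vector along $a_1$. The risk is then at least
$$\frac{n-1}{(2+\kappa)^2}+\Big(\frac{\kappa s_1c_1}{1+\kappa s_1^2}\Big)^2.$$
If $\kappa\le2n^{1/3}$, the first term is at least $n^{1/3}/32$. Otherwise $\kappa s_1^2\ge1$, and the second term is at least $c_1^2/(4s_1^2)\ge n^{1/3}/4$. $\square$

### A.5 Proof of Proposition 3.1

For finite $U$, let $\Pi_U$ be the orthogonal projection onto the subspace
$$\mathcal L_U=\{(A\theta,\ C_1\theta/U_1,\ \dots,\ C_M\theta/U_M):\theta\in\mathbb R^p\}.$$
We first show that $\Phi$ is a Lipschitz function of this subspace, with a constant that does not involve the designs.

**Lemma A.3.** *For $U,U'\in(0,\infty)^M$,*
$$\Phi(U')\le\Phi(U)+d\sqrt{8(d+M)}\ \|\Pi_U-\Pi_{U'}\|.$$

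*Proof.* Put $H=H_U$, $D=(T-H)A$ and $\delta=\|\Pi_U-\Pi_{U'}\|$. The program $\sup\{\operatorname{tr}(DSD^\top):S\in\mathcal S(U)\}$ is strictly feasible, and by (9) its value is $\Phi(U)-\|H\|_F^2$. Semidefinite duality gives $\mu_m\ge0$ with
$$D^\top D\preceq\sum_m\mu_mU_m^{-2}C_m^\top C_m,\qquad\|H\|_F^2+\sum_m\mu_m=\Phi(U).$$
Consequently there is a matrix $F$ such that
$$D\theta=F\,(C_m\theta/U_m)_{m}\ \ \text{for all }\theta,\qquad\|Fw\|^2\le\sum_m\mu_m\|w_m\|^2\ \ \text{for all }w=(w_m)_m.$$

The block matrix $Z=(T-H,\,-F)$ vanishes on $\mathcal L_U$, and $\|Z\|^2\le1+d\le2d$. Define $\Xi=Z\Pi_{U'}=Z(\Pi_{U'}-\Pi_U)$, and split it as $\Xi=(\Xi_0,\Xi_1)$ in the same way as $Z$. Then $\|\Xi\|^2\le2d\delta^2$, and $Z=\Xi$ on $\mathcal L_{U'}$. With $w=(C_m\theta/U'_m)_m$, this identity gives
$$(H+\Xi_0)Y-\theta_0=(H\xi-Fw)+(\Xi_0\xi-\Xi_1w).$$

Let $\theta\sim\mathcal N(0,S)$ with $S\in\mathcal S(U')$, so that $\mathbb E\|w_m\|^2\le1$. The first bracket has second moment at most $\Phi(U)$. Since $\Xi$ has $d$ rows, the second has second moment at most $(d+M)\|\Xi\|^2$. Taking the supremum over $S$,
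$$\sqrt{\Phi(U')}\le\sqrt{\Phi(U)}+\delta\sqrt{2d(d+M)}.$$
The lemma follows because both values of $\Phi$ are at most $d$. $\square$

Restrict the pencil (5) to the orthogonal complement of the common kernel of $A,C_1,\dots,C_M$. There it is positive-definite, and we set $\Psi(s)=\log\det G(s)$. We identify $s$ with $U$ as in (5). Three properties of $\Psi$ are needed.

**Angles.** Stack $A$ and the matrices $e^{s_m/2}C_m$, and multiply on the right by $G(s)^{-1/2}$. The result $V(s)$ is an isometry onto $\mathcal L_U$, and
$$V(s)^\top V(s')=G(s)^{-1/2}\,G\big(\tfrac{s+s'}2\big)\,G(s')^{-1/2}.$$
The singular values of this matrix are the cosines of the principal angles between $\mathcal L_U$ and $\mathcal L_{U'}$. Their product is $\exp(-h(s,s'))$, where
$$h(s,s')=\tfrac12\Psi(s)+\tfrac12\Psi(s')-\Psi\big(\tfrac{s+s'}2\big).$$
The smallest cosine is at least this product. The two subspaces have equal dimension, so $\|\Pi_U-\Pi_{U'}\|$ is the sine of the largest angle. Hence
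$$\|\Pi_U-\Pi_{U'}\|^2\le2h(s,s').\tag{10}$$

**Submodularity.** For $m\ne m'$,
$$\partial_m\partial_{m'}\Psi=-e^{s_m+s_{m'}}\big\|C_mG(s)^{-1}C_{m'}^\top\big\|_F^2\le0.$$
With $\wedge$ and $\vee$ taken coordinatewise, it follows that
$$\Psi(s\wedge s')+\Psi(s\vee s')\le\Psi(s)+\Psi(s').\tag{11}$$

**Approximation by affine functions.** By the Cauchy–Binet formula, $\det G(s)$ is a polynomial in $e^{s_1},\dots,e^{s_M}$ with nonnegative coefficients and degree at most $p$. For an integer $k\ge1$, write
$$(\det G(s))^k=\sum_{\nu\in\{0,\dots,kp\}^M}c_\nu e^{\langle\nu,s\rangle}.$$
For each $\nu$ with $c_\nu>0$, put $g_\nu(s)=\Psi(s)-k^{-1}(\log c_\nu+\langle\nu,s\rangle)$. Comparing the sum with its largest term gives, for every $s$,
$$g_\nu(s)\ge0\ \text{ for all }\nu,\qquad\min_\nu g_\nu(s)\le\omega:=\frac{M\log(kp+1)}k .$$
Choose $k\le(2Mp)^C$ so that $16M\omega\,d^2(d+M)\le1$.

We can now construct $\mathcal U$. The cells $\Gamma_\nu=\{g_\nu\le\omega\}$ cover $\mathbb R^M$, and there are at most $(kp+1)^M$ of them. For a nonempty cell, let $\bar U_m\in(0,\infty]$ be the supremum of $U_m$ over the cell. Let $\mathcal U$ be the set of these vectors $\bar U$.

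Fix $s\in\Gamma_\nu$, with radii $U$. Clearly $U\le\bar U$. For each $m$, choose a point of $\Gamma_\nu$ whose $m$th radius is close to $\bar U_m$. Let $s'$ be the coordinatewise minimum of these $M$ points. Its radii $U'$ can be made to tend to $\bar U$.

Inequality (11) also holds for $g_\nu$. Since $g_\nu\ge0$, it gives $g_\nu(x\wedge y)\le g_\nu(x)+g_\nu(y)$ for all $x,y$, and thus $g_\nu(s')\le M\omega$. Affine terms cancel in $h$, so
$$h(s,s')\le\tfrac12g_\nu(s)+\tfrac12g_\nu(s')\le M\omega .$$
By (10), Lemma A.3 and the choice of $k$, we obtain $\Phi(U')\le\Phi(U)+1$.

Finally, let $S\in\mathcal S(\bar U)$ and $t<1$. Then $tS\in\mathcal S(U')$ once $U'$ is close enough to $\bar U$, and (8) gives $t\,b(S)\le\Phi(U)+1$. Letting $t\uparrow1$ and taking the supremum over $S$ proves $\Phi(\bar U)\le\Phi(U)+1$. $\square$

### A.6 Proof of Theorem 3.1

The next lemma is a version of the oracle inequality of Bellec (2018). We include a proof for completeness.

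**Lemma A.4.** *For every $\theta$ and every $0\le k\le N$,*
$$\mathbb E\|f_{\hat w}-\theta_0\|^2\le\mathbb E\|f_k-\theta_0\|^2+40\log(1/\pi_k).$$

*Proof.* Condition on the source data. Then $\Delta_j:=f_j-f_k=D_j\xi_0+v_j$, where $v_j$ is fixed and $D_j=(H_j-H_k)T^\top$ has norm at most $2$.

The criterion (6) is $\frac12\|f_w\|^2$ plus an affine function of $w$. Its value at the $k$th vertex is therefore at least $Q(\hat w)+\frac12\|f_{\hat w}-f_k\|^2$. Substitute $Y_0=\theta_0+\xi_0$ and use
$$\sum_j\hat w_j\|f_j-f_{\hat w}\|^2+\|f_{\hat w}-f_k\|^2=\sum_j\hat w_j\|\Delta_j\|^2.$$
This gives
$$\|f_{\hat w}-\theta_0\|^2\le\|f_k-\theta_0\|^2+40\log\tfrac1{\pi_k}+\max_j\big(\zeta_j+40\log\pi_j\big),$$
where $\zeta_j=2\langle\xi_0,\Delta_j\rangle-2\operatorname{tr}D_j-\frac12\|\Delta_j\|^2$. If $\mathbb E\exp(\zeta_j/40)\le1$ for every $j$, then Jensen's inequality shows that the maximum has nonpositive mean.

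To verify this condition, drop the index $j$ and write $\zeta/40=(u_1+u_2)/2$, where
$$u_1=\frac{\langle\xi_0,\Delta\rangle-\operatorname{tr}D}{10}-\frac{\|\Delta\|^2}{200},\qquad u_2=-\frac{\|\Delta\|^2}{50}.$$
The change of variables $\xi_0\mapsto\xi_0-\Delta/10$ gives
$$\mathbb E\exp(u_1)=\frac{\exp(-\operatorname{tr}D/10)}{\det(I-D/10)}\le\exp(\|D\|_F^2/100).$$
Here we expanded the log-determinant and used $|\operatorname{tr}D^i|\le\|D\|_F^2\|D\|^{i-2}$ for $i\ge2$. Also,
$$\mathbb E\exp(u_2)\le\det(I+D^\top D/25)^{-1/2}\le\exp(-\|D\|_F^2/100).$$
The Cauchy–Schwarz inequality completes the proof. $\square$

Taking $k=0$ gives the bound $d+\varepsilon$.

Next, given $U$, take the candidate $\bar U$ of Proposition 3.1. Since $\Theta(U)\subset\Theta(\bar U)$, its risk on $\Theta(U)$ is at most $\Phi(U)+1$. Its weight is at least $\varepsilon/(80N)$. By Lemma A.4, (2) and $\Phi\le d$, the risk of $\hat\theta$ on $\Theta(U)$ is at most
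$$R(U)+M(5+2\log d)+1+40\log(80N/\varepsilon).$$
The general claim follows from $\log N\le CM\log(2Mp)$.

In the Fisher–Rao model $p=(M+1)d$, so $\log(2Mp)\le C\log(2d)$ when $M\le d$. The bound $d+\varepsilon$ covers $M>d$ and also supplies the minimum with $d$. $\square$

### A.7 Proof of Theorem 3.2

**Designs.** Use $3qn\le d/2$ coordinates $(t_{gi},a_{gi},b_{gi})$, for $g\le q$ and $i\le n$. Call $r$ further coordinates *free*; no source measures them. Let $0<\rho\le1/2$, and put
$$\alpha_i=\rho^i,\qquad\beta_i=\rho^{\,n+1-i},\qquad\tau^2=\tfrac23\log n.$$
Each source design is a large number $\Lambda$ times a list of functionals.

- Source $2g-1$ measures $a_{g1},\dots,a_{gn}$.
- Source $2g$ measures $b_{g1},\dots,b_{gn}$.
- Source $2q+1$ measures every $a_{gi}-\alpha_it_{gi}$, every $b_{gi}-\beta_it_{gi}$, and the $d-3qn-r$ remaining coordinates.

If $M$ is even, the last source has zero design.

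For $j\in\{1,\dots,n\}^q$, define $U^j$ by $U^j_{2g-1}=\tau\alpha_{j_g}$ and $U^j_{2g}=\tau\beta_{j_g}$, with all other radii equal to a small $\epsilon>0$. Let $\mathcal V$ be the set of these vectors.

**Known radii.** Estimate the free coordinates and the $t_{gj_g}$ from the target, at a total risk of $r+q$. Estimate the $a_{gi}$, the $b_{gi}$ and the remaining coordinates from the sources that measure them directly. For $i<j_g$, solve for $t_{gi}$ from the measurements of $a_{gi}$ and $a_{gi}-\alpha_it_{gi}$. For $i>j_g$, use $b_{gi}$ in the same way.

In the limit $\Lambda\to\infty$ and $\epsilon\to0$, the error in the vector $(a_{gi})_i$ has norm at most $\tau\alpha_{j_g}\le\tau\rho$. The error in $(t_{gi})_{i<j_g}$ has norm at most $\tau\alpha_{j_g}/\alpha_{j_g-1}=\tau\rho$. The same bounds hold for $(b_{gi})_i$ and $(t_{gi})_{i>j_g}$. The worst-case risk is therefore at most $r+q+4q\tau^2\rho^2+o(1)$.

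Choosing first $\rho$, and then $\Lambda$ and $\epsilon$, gives $R(U^j)\le r+q+1$ for all $j$. The free coordinates give $R(U^j)\ge r$.

**Unknown radii.** Draw $j$ uniformly, and draw the free coordinates independently from $\mathcal N(0,v)$. In $\theta_0$, set
$$(t_{gj_g},a_{gj_g},b_{gj_g})=\tau(1,\alpha_{j_g},\beta_{j_g})\qquad(g\le q),$$
and set every other non-free coordinate to zero. Obtain $\theta_{2g-1}$ from $\theta_0$ by replacing $a_{gj_g}$ with zero, and $\theta_{2g}$ by replacing $b_{gj_g}$ with zero. The other sources have parameter $\theta_0$.

Then $\theta\in\Theta(U^j)$ and every source mean is zero, so the source data carry no information. The Bayes risk is a sum over the $q$ groups and the free coordinates.

Within a group, the $n$ possible target means are orthogonal, with squared norms between $\tau^2$ and $\frac32\tau^2=\log n$. The mutual information between $j_g$ and the data is thus at most $\frac12\log n$, and any two means are at distance at least $\sqrt2\,\tau$. By Fano's inequality, the group contributes at least
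$$\frac{\tau^2}2\Big(\frac12-\frac{\log2}{\log n}\Big)=\frac16\log\frac n4 .$$
The free coordinates contribute $rv/(1+v)$. Letting $v\to\infty$ completes the proof. $\square$

### A.8 Proof of Theorem 4.1

Let $\mu$ be the logistic function on $[-1,1]$, extended linearly beyond this interval so that $c\le\mu'\le1/4$ on $\mathbb R$.

**Upper bound.** Let $y$ have independent Bernoulli coordinates with means $\mu(\eta_i)$. Given a design $D$ of full column rank and an offset $o$, let $\hat\beta$ solve $D^\top(y-\mu(D\hat\beta+o))=0$. Multiplying this equation by $\hat\beta-\beta$ and using the bounds on $\mu'$ gives, for every $\beta$,
$$\|D(\hat\beta-\beta)\|\le C\|P_D(y-\mu(\eta))\|+C\|D\beta+o-\eta\|.\tag{12}$$
Here $P_D$ projects onto the range of $D$, and $\mathbb E\|P_D(y-\mu(\eta))\|^2\le\operatorname{rank}(D)/4$.

Choose coordinates in which $X_0^\top X_0=I$ and $X_1^\top X_1=\operatorname{diag}(\lambda)$. Applying (12) to the source with $o=0$ gives an estimator with $\mathbb E\sum_i\lambda_i(\hat\theta_{1i}-\theta_{1i})^2\le Cd$.

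Keep its coordinates $i>k$. As estimates of $\theta_{0i}$, they have total mean squared error at most $2U^2+Cd/\lambda_{k+1}$. Fit the first $k$ coordinates on the target, with the others forming the offset. By (12), the risk is at most $C(k+U^2+d/\lambda_{k+1})$. For $k=d$ it is at most $Cd$.

**A design for the lower bound.** Let $k$ be the largest integer with $k\lambda_k\le d$, or $k=1$ if there is none. Put $a=\min\{1,d/(k\lambda_k)\}$ and $m=\lfloor d/k\rfloor$. The definition of $k$ gives
$$W(\lambda)\le3ka,\qquad a\lambda_i\le2m\ \ (i\le k),\qquad\lambda_j\ge m/2\ \ (j>k).$$

Let $f_1,\dots,f_k$ be the normalized indicators of $k$ disjoint blocks of $m$ coordinates, and complete them to an orthonormal basis. Take $X_1=I_d$. Let $X_0$ contain $N$ copies of each row $(N\lambda_j)^{-1/2}f_j^\top$. The pencil has eigenvalues $\lambda_j$, and
$$\|X_0u\|^2=\sum_j\langle f_j,u\rangle^2/\lambda_j.$$
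For large $N$, every parameter used below satisfies $\|X_0\theta_0\|_\infty\le1$. Recall that a logistic model with design $X$ has $\mathrm{KL}(P_\theta\|P_{\theta'})\le\|X(\theta-\theta')\|^2/8$.

First fix $\theta_1=0$, and let the coordinates $\langle f_j,\theta_0\rangle/\sqrt{\lambda_j}$ take the values $\pm\min(1,U/\sqrt d)$. Assouad's lemma gives a lower bound of $c\min(d,U^2)$. It remains to prove a lower bound of $cka$ with $\theta_0=\theta_1$.

**The prior.** Define $\alpha$ by $\mu(\alpha)=\frac12(\mu(0)+\mu(\frac14))$. Since $\mu$ is strictly concave on $[0,1]$, the universal constant $\delta=\frac18-\alpha$ is positive.

Start with all coordinates equal to $\alpha$. Independently for each block $i$, and with probability $1/2$, perturb the block by a vector $u$ as follows.

- If $a\lambda_i\le1$, take $u=\frac14\sqrt{a\lambda_i}\,f_i$. The relative entropy between the perturbed and unperturbed laws of all the data is at most $1/64$.
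- If $a\lambda_i>1$, let $m_i=\lceil\sqrt{ma\lambda_i/2}\,\rceil$, so that $m_i\le m$ and $m_i\le2\sqrt{ma\lambda_i}$. Replace $m_i$ coordinates of the block by independent uniform draws from $\{0,\frac14\}$.

In the second case, the choice of $\alpha$ leaves the marginal law of the source data exactly unchanged. For every realization of $u$,
$$\|X_0u\|^2\le\frac{m_i^2}{16m\lambda_i}+\frac2m\cdot\frac m{16}\le\frac38 .$$
The law of the target data therefore moves by at most $3/64$ in relative entropy.

Now condition on all the other blocks. In both cases, Pinsker's inequality shows that the data laws with and without the perturbation are within total variation $1/4$. Also,
$$\langle f_i,u\rangle\ge\delta_i:=\delta\sqrt{a\lambda_i/2}$$
with probability at least $1/2$. This is certain in the first case. In the second, $\langle f_i,u\rangle$ is symmetric about its mean $m_i\delta/\sqrt m\ge\delta_i$.

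Consider the event that an estimate of $\langle f_i,\theta_0\rangle$ exceeds the unperturbed value by $\delta_i/2$. Comparing its probabilities under the two hypotheses shows that the two probabilities of an error of size at least $\delta_i/2$ sum to at least $\frac12-\frac14$. The Bayes mean squared error for $\langle f_i,\theta_0\rangle$ is thus at least $\delta_i^2/32$.

Dividing by $\lambda_i$ and summing over $i\le k$ gives a Bayes risk of at least $ka\delta^2/64\ge cW(\lambda)$. $\square$
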